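# Undecidability by Quantifier Order Alone in Intuitionistic and Linear Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Skolemisation for intuitionistic linear logic lets a prover search for a propositional proof and test whether the quantifier rules can be put in a consistent order. We show that the constraints on this order suffice to simulate a Turing machine. We study function-free sequents with reusable hypotheses in which every quantifier binds exactly one variable occurrence, and for which no propositional linear proof produces a unification clash. Classically, these sequents are decidable. We prove that they are undecidable in intuitionistic linear logic, in intuitionistic logic, and in every logic between the two, even when all hypotheses are prenex and implication is the only connective. One may further require either that predicates are at most unary or that the propositional skeleton is one fixed sequent. In the linear case, undecidability also holds for non-prenex sequents whose Skolem terms are all constants. Hence no computable function bounds the number of propositional proofs that a complete prover, testing them one at a time, rejects solely because of quantifier order.

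## 1 Introduction

A first-order prover has to choose propositional rules, and it has to choose an order in which to open quantifiers. In classical logic, Skolem functions dispose of the second choice. Shankar [15] adapted the technique to the intuitionistic calculus LJ, and Lincoln and Shankar [9] to linear logic. Bruni, Ritter and Schürmann [1] propose a skolemisation for focused intuitionistic linear logic (LJF) that removes all quantifiers before the search begins. Their dependencies are recorded in a substitution, and an *admissibility* test at the axioms is meant to reject the proofs for which no order exists.

The test has to detect two kinds of obstacle. The first is a cycle among the quantifiers themselves, as in

$$\forall x.\exists u.R(x,u)\ \vdash\ \exists x'.\forall u'.R(u',x'). \tag{1}$$

The second is a conflict between quantifiers and connectives, as in Lincoln's example [8]

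$$\forall x.(A\otimes B(x))\ \vdash\ A\otimes\forall u.B(u). \tag{2}$$

In both sequents every variable occurs once, and each existential variable meets an Eigen-variable at an axiom. There are no terms to compare. Only the order of the rules can go wrong.

A rejected proof still sends the prover back to look for another one. It is natural to ask whether a better skolemisation could remove this back-tracking as well, or at least bound it. Sequents like (1) and (2) are the most promising case, since in classical logic their quantifiers can be pushed down to the atoms.

We show that no such improvement is possible once hypotheses may be reused. Each of the two obstacles causes undecidability by itself. The first does so in LJ too, and even when all inputs have the same propositional proofs.

The idea is as follows. A variable that occurs once cannot carry a name from one atom to another, but it can witness that one rule precedes another. Two such comparisons say that a point in time lies inside an interval. Nested implications can force intervals to be pairwise disjoint, and disjoint intervals can serve as names.

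Section 2 defines the class of sequents. Section 3 introduces programs that compute by comparing intervals, and Section 4 encodes them in logic. Section 5 proves the main theorem. Section 6 treats the second obstacle and the limits of both results, and Section 7 discusses related work.

*Contributions:* To our knowledge, this is the first undecidability result, for either intuitionistic or linear logic, in which each bound variable occurs only once. It shows that the admissibility test of [1] cannot be compiled into a decidable propositional problem, and that the back-tracking it triggers has no computable bound. The proofs do not use the meta theory of the skolemised calculus of [1].

## 2 Read-Once Sequents

Formulas are built from atoms by $\multimap$, $\otimes$, $\forall$ and $\exists$. There are no function symbols, constants or equality. Implication associates to the right, and $\otimes$ binds more tightly.

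In a sequent $\Gamma;\Delta\vdash F$, the context $\Delta$ is linear, and the members of the list $\Gamma$ may be copied any number of times. This is our only use of exponentials. ILL denotes the cut-free calculus with atomic axioms. By the focusing theorem [7], derivability in ILL agrees with derivability in LJF for any choice of atom polarities. We read a sequent in LJ by merging the contexts and taking $\multimap,\otimes$ as $\to,\wedge$. Derivability in ILL implies derivability in LJ.

As in [1], a bound variable is *existential*, written $x$, if its quantifier is opened by $\forall L$ or $\exists R$. Otherwise it is an *Eigen-variable*, written $u$.

**Definition 1 (Read-once).** A closed sequent is *read-once* if each quantifier binds exactly one variable occurrence. A read-once sequent is *oriented* if the following holds for any two atoms that have the same predicate letter and occur with opposite signs: each argument position holds an existential variable in one atom and an Eigen-variable in the other.

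A sequent is *prenex* if its hypotheses are prenex and its goal is a propositional letter. Its *skeleton* is obtained by deleting all quantifiers and all arguments.

**Definition 2 (Candidates).** A *candidate* for $S$ is an ILL derivation of its skeleton. Its *equations* are obtained by giving new variables to each copy taken from $\Gamma$, restoring the arguments, and equating them at each axiom. The candidate *lifts* if some derivation of $S$ takes the same copies and joins the same pairs of atoms in its axioms.

Erasing quantifier rules turns a derivation into a candidate, so $S$ is derivable exactly when some candidate lifts. Lifting is the property that admissibility is designed to capture.

**Example 1.** Sequents (1) and (2) are oriented, and neither has a candidate that lifts. With Skolem terms, the equations for (1) are $x=f'(x')$ and $x'=f(x)$, which fail the occurs check. The equation for (2) is $x=c$, which is solvable. ∎

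**Lemma 1 (No clashes).** Let $S$ be oriented. The equations of a candidate have the form $x=u$, and each variable occurs in exactly one of them. After Eigen-variables are replaced by Skolem terms, unification can fail only by the occurs check. If no Eigen-variable is bound in the scope of an existential variable, it cannot fail at all.

*Proof.* There is no weakening on $\Delta$, so each atom of each copy, of $\Delta$ and of the goal lies in exactly one axiom. This gives the first claim. A system $x_i=t_i$ with distinct $x_i$ and non-variable $t_i$ is always solvable in rational trees. If the $t_i$ are constants, it is already a solution in finite terms. ∎

For oriented sequents, lifting is decidable: the equations fix the witnesses, and the rules have finitely many arrangements. In the prenex case there is a simple test. The *graph* of a candidate has its variables as vertices. It has an edge from each variable to the next one in the same prefix, and an edge $u\to x$ for each equation $x=u$.

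**Lemma 2 (Lifting).** For a candidate of a prenex oriented sequent, the following are equivalent: it lifts; its graph is acyclic; its skolemised equations pass the occurs check.

*Proof.* Suppose it lifts, and consider an equation $x=u$. The rules for $x$ and $u$ lie below the same axiom. The rule for $u$ is the lower one, since otherwise $u$ would occur free in its conclusion. So all edges point upwards in the derivation, and the graph is acyclic.

Suppose the graph is acyclic. Take all copies first. Open the quantifiers in a topological order, instantiating each $x$ with its partner $u$. Then replay the candidate, carrying each copy in $\Delta$ up to the place where the candidate took it.

Finally, a cycle consists of segments $x'\to\dots\to u\to x$ in which $x'$ precedes $u$ in one prefix and $x=u$ is an equation. Such a segment says exactly that $x'$ occurs in the Skolem term equated with $x$. ∎

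## 3 Interval Programs

**Definition 3 (Programs).** An *interval program* has finitely many *states*, each with a dimension $d\ge0$. Two states, $\mathsf{in}$ and $\mathsf{out}$, have dimension $0$. The program also has finitely many *templates*, each of which is a *master* or a *cell*.

A template has a finite, linearly ordered set of *points*. An *interval* is a pair $[s,t]$ of points with $s\le t$. The template has a distinguished interval $[l,r]$, called its *base*, and a finite list of *rules*

$$q(I_1,\dots,I_d)\Rightarrow q'(J_1,\dots,J_{d'}),$$

where $q,q'$ are states of dimensions $d,d'$ and the arguments are intervals.

**Definition 4 (Runs).** A template is *placed* by a weakly increasing map from its points to $\mathbb R$, which turns its intervals into closed real intervals. A *layout* is a sequence $T_0,\dots,T_n$ of placed templates such that $T_0$ is a master, the others are cells, and $r(T_{i-1})<l(T_i)$ for $1\le i\le n$.

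A *run* on a layout is a sequence $\rho_1,\dots,\rho_m$ of its rules such that:

1. the left side of $\rho_1$ is $\mathsf{in}$, and the right side of $\rho_m$ is $\mathsf{out}$;
2. the right side of $\rho_k$ and the left side of $\rho_{k+1}$ have the same state, and each interval of the former lies in the interior of the corresponding interval of the latter.

The run is *exact* if it uses each rule of each $T_i$ exactly once.

We reduce from the following form of Post's correspondence problem.

**Fact 1.** For every recursively enumerable $U\subseteq\mathbb N$ there are finite alphabets $\Sigma,\Theta$, morphisms $\alpha,\beta:\Sigma^*\to\Theta^*$, a letter $a\in\Theta$ and words $y,z\in\Theta^*$ such that $N\in U$ if and only if some $w\in\Sigma^*$ satisfies

$$y\,a^N z\,\alpha(w)=\beta(w). \tag{3}$$

This is the standard reduction to the modified correspondence problem [3, §9.4], applied to a fixed Turing machine with input $a^N$. Only the first pair of words depends on the input.

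We fix $\alpha,\beta,a,z$ and define a program $\Pi(y,N)$. Its cells form a linked list, which two heads read while the state stores the difference between their outputs.

**States.** Add two letters $\bullet$ and $\diamond$, with $\alpha(\bullet)=a$, $\alpha(\diamond)=z$ and $\beta(\bullet)=\beta(\diamond)=\varepsilon$. Let $L$ be the greatest length of $y$ and of the words $\alpha(c),\beta(c)$ for letters $c$. Besides $\mathsf{in}$ and $\mathsf{out}$, the states are:

- $\mathsf{count}$, of dimension $N+4$;
- $\mathsf{wait}$, of dimension $2$;
- $\langle\gamma\rangle$, of dimension $2$, for each element $\gamma$ of the free group on $\Theta$ whose reduced length is at most $L$.

**Points.** Every template has seven *head points*. They are the ends of three intervals $B=[l,r]$, $X$ and $Y$, and a pointer $p$. We write $P=[p,p]$.

Some templates also have *scale points*, which precede all head points. Write $m\pm\epsilon$ for $[m-\epsilon,m+\epsilon]$. The scale points are the ends of the following intervals, ordered as these numbers are:

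- in a master, $O_i=[i,i]$ and $W_i=(i-N)\pm\frac13$, for $0\le i\le N+1$;
- in a cell with letter $\bullet$, $Z_i=i\pm\frac13$, for $-1\le i\le N+1$.

**Rules.** A master has three rules:

$$\begin{aligned}
&\text{(M1)} & \mathsf{in}&\Rightarrow\mathsf{count}(P,P,O_0,\dots,O_{N+1})\\
&\text{(M2)} & \mathsf{count}(X,Y,W_0,\dots,W_{N+1})&\Rightarrow\mathsf{wait}(X,Y)\\
&\text{(M3)} & \langle1\rangle(B,B)&\Rightarrow\mathsf{out}.
\end{aligned}$$

A cell has a letter $c\in\Sigma\cup\{\bullet,\diamond\}$ and two rules. Its *first rule* is

$$\langle\gamma\rangle(B,Y)\Rightarrow\langle\gamma\,\alpha(c)\rangle(P,Y).$$

Its *second rule* depends on the letter:

$$\begin{aligned}
&c\in\Sigma: & \langle\delta\rangle(X,B)&\Rightarrow\langle\beta(c)^{-1}\delta\rangle(X,P)\\
&c=\diamond: & \mathsf{wait}(X,B)&\Rightarrow\langle y\rangle(X,P)\\
&c=\bullet: & \mathsf{count}(X,B,Z_0,\dots,Z_{N+1})&\Rightarrow\mathsf{count}(X,P,Z_{-1},\dots,Z_N).
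\end{aligned}$$

We call the last rule a *tick*. The program contains a template for every choice of $c,\gamma,\delta$ for which the states exist, and for every order of the head points in which $B,X,Y$ are intervals. It contains a master for every such order. For fixed $y$, the list of templates and the states in their rules do not depend on $N$.

**Lemma 3.** If $\Pi(y,N)$ has a run, then (3) has a solution.

*Proof.* The states force the shape of the run. It consists of (M1), some number $k$ of ticks, (M2), one second rule with letter $\diamond$, rules between group states, and (M3). All three master rules belong to $T_0$.

*The number of ticks.* Let $o$ be the position of $O_0$. Let $V_0,\dots,V_{N+1}$ be the scale intervals on the right side after (M1) and $j$ ticks. We claim:

- if $j\le N+1$, then $o\in V_j$;
- if $j\ge N+1$, then $V_{N+1}$ begins at or before $o$.

The first claim follows by induction, since a tick has $V_i\subseteq Z_i$ and outputs $Z_i$ in slot $i+1$. It gives the second claim for $j=N+1$. Later ticks preserve the second claim, because $Z_N$ begins no later than $Z_{N+1}\supseteq V_{N+1}$.

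Rule (M2) needs $V_i$ in the interior of $W_i$. For $i<N$ the interval $W_i$ ends at or before $o$, which excludes $k<N$. The interval $W_{N+1}$ begins at or after $o$, which excludes $k>N$. So $k=N$.

*The list.* Let $\pi_0$ be the pointer of $T_0$. If $\pi_{j-1}$ lies in the base of a cell, call that cell $D_j$ and its pointer $\pi_j$. Otherwise the sequence stops. The bases are pairwise disjoint, so $D_j$ is unique.

Consider a nonempty proper initial segment of the run, with $i$ first rules and $j$ second rules. We claim that these rules belong, in order, to $D_1,\dots,D_i$ and to $D_1,\dots,D_j$. We also claim that the first two intervals on the right side of the last rule contain $\pi_i$ and $\pi_j$ respectively.

This holds after (M1). If a first rule comes next, its base contains $\pi_i$, so it belongs to $D_{i+1}$. It outputs $[\pi_{i+1},\pi_{i+1}]$ and an interval $Y$ that contains $\pi_j$. Second rules are symmetric, and (M2) passes both intervals on.

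At (M3), both $\pi_i$ and $\pi_j$ lie in the base of $T_0$, and hence in the base of no cell. The sequence therefore stops at $i$ and also at $j$, so $i=j$. The second rules show that the letters of $D_1,\dots,D_i$ spell $\bullet^N{\diamond}\,w$ with $w\in\Sigma^*$. The last group state is then

$$\beta(w)^{-1}\,y\,\alpha(\bullet^N{\diamond}\,w)=1,$$

which is (3). ∎

**Lemma 4.** If (3) has a solution, then $\Pi(y,N)$ has an exact run.

*Proof.* Let $c_1\cdots c_n=\bullet^N{\diamond}\,w$. Take a master and cells $1,\dots,n$ with these letters.

*The schedule.* Begin with (M1), the ticks of cells $1,\dots,N$, then (M2), and the second rule of cell $N+1$.

From then on, suppose that $i$ first rules and $j$ second rules have been used. The words $E=y\,\alpha(c_1\cdots c_i)$ and $F=\beta(c_1\cdots c_j)$ are prefixes of the common value of the two sides of (3). So $F^{-1}E$ has reduced length $\big||E|-|F|\big|$, which initially is $|y|\le L$.

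Until $i=j=n$, proceed as follows. If $i<n$ and $|E|\le|F|$, use the first rule of cell $i+1$. Otherwise $j<n$, and we use the second rule of cell $j+1$. Either step keeps $\big||E|-|F|\big|\le L$. At the end $F^{-1}E=1$, and we finish with (M3). This schedule fixes $\gamma$ and $\delta$ for each cell.

*The placement.* Choose $0<\epsilon_1<\epsilon_2<\dots<\frac13$.

- The master has $B=0\pm\frac13$ and $p=n$. Cell $j$ has $B=(n+1-j)\pm\frac13$ and $p=n-j$.
- Each $X$ and each $Y$ occurs in exactly one rule. Suppose this is the $k$-th rule of the schedule, preceded by $i$ first rules and $j$ second rules. Place $X$ at $(n-i)\pm\epsilon_k$, and $Y$ at $(n-j)\pm\epsilon_k$.
- Place the master's scale at the numbers used to define it. In cell $j\le N$, place $Z_i$ at $(i-j+1)\pm\epsilon_j$. Then move all scale points left by $N+3$, so that they lie below all head points.

For the master and for each cell, choose a template whose order of head points agrees with this placement. The master followed by cells $n,\dots,1$ is a layout.

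Compare the right side of the $k$-th rule with the left side of the next. On both sides, the first two intervals are centred at $n-i$ and $n-j$, where $i,j$ count the first and second rules used so far. Their radii are $0$ or $\epsilon_k$ in the earlier rule, and $\epsilon_{k+1}$ or $\frac13$ in the later one. Likewise, after $j$ ticks, scale slot $i$ is centred at $i-j-(N+3)$ on both sides, and its radius strictly increases. So the schedule is a run, and it is exact. ∎

## 4 Encoding

We translate an interval program $\Pi$ into a sequent. A state of dimension $d$ becomes a predicate letter of arity $2d$. We also use a unary letter $\mathsf{next}$ and propositional letters $g$ and $h$.

Each occurrence of $x[t]$ or $u[t]$ below denotes a *new* variable, attached to the point $t$. The two sides of a rule are translated in opposite ways:

$$\begin{aligned}
\text{left side } q([s_1,t_1],\dots,[s_d,t_d])\quad&\text{becomes}\quad q(u[s_1],x[t_1],\dots,u[s_d],x[t_d]),\\
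\text{right side } q([s_1,t_1],\dots,[s_d,t_d])\quad&\text{becomes}\quad q(x[s_1],u[t_1],\dots,x[s_d],u[t_d]).
\end{aligned}$$

A rule $\rho$ whose left and right sides become $E$ and $F$ is translated as

$$\hat\rho\ =\ E\multimap(F\multimap h)\multimap h.$$

A template with rules $\rho_1,\dots,\rho_k$ has the *matrix*

$$(\hat\rho_1\multimap\dots\multimap\hat\rho_k\multimap\mathsf{next}(u[r]))\multimap G,$$

where $G=g$ for a master and $G=\mathsf{next}(x[l])$ for a cell. Its *prefix* goes through the points in increasing order. At the point $t$ it first binds all variables $x[t]$ by $\forall$, and then all variables $u[t]$ by $\exists$.

Let $\Gamma$ consist of these formulas, one for each template, together with the *closing formula*

$$\forall x.\big((\mathsf{in}\multimap(\mathsf{out}\multimap h)\multimap h)\multimap\mathsf{next}(x)\big).$$

We write $S(\Pi)$ for $\Gamma;\cdot\vdash g$.

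**Example 2.** If $Y=[s,t]$, then a first rule becomes

$$\langle\gamma\rangle(u[l],x[r],u[s],x[t])\multimap\big(\langle\gamma'\rangle(x[p],u[p],x[s],u[t])\multimap h\big)\multimap h.$$

All eight variables are different. They are related only by their places in the prefix. ∎

The *monadic form* $S'(\Pi)$ is obtained by substituting

$$m_1(v_1)\multimap\dots\multimap m_k(v_k)\multimap e_q$$

for every state atom $q(v_1,\dots,v_k)$. Here the $m_j$ are new unary letters, and the $e_q$ are new propositional letters. This device is due to Kripke [6], and we use its implicational form from [14].

Both sequents are prenex and read-once. They are also oriented. Left and right sides occur with opposite signs and have opposite kinds of variable in each position, and the same is true of the two uses of $\mathsf{next}$. Substitution preserves derivability, so in both ILL and LJ, derivability of $S(\Pi)$ implies that of $S'(\Pi)$.

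## 5 Meta Theory

We prove soundness of the encoding for the weaker logic and completeness for the stronger one.

### 5.1 Soundness

**Lemma 5 (Soundness).** If $\Pi$ has an exact run, then $S(\Pi)$ is derivable in ILL.

*Proof.* Let $\rho_1,\dots,\rho_m$ be an exact run on $T_0,\dots,T_n$. We build a candidate.

Copy the formulas of $T_0,\dots,T_n$ and the closing formula. Apply $\multimap L$ to them in this order. Each time, close the right premise by an axiom and continue by $\multimap R$ in the left premise. This leaves the goal $h$, with linear hypotheses $\mathsf{in}$, $\mathsf{out}\multimap h$ and the translations of all rules of the layout.

Now use $\hat\rho_1,\dots,\hat\rho_m$ in turn. Each consumes the state atom left by its predecessor, supplies a new one, and restores the goal $h$. Finish with $\mathsf{out}\multimap h$. By exactness, every linear hypothesis is used once.

Give each variable the position of its point, and give the closing variable the position $+\infty$. Prefix edges do not decrease positions. Each equation edge $u\to x$ strictly increases them: for $\mathsf{next}$ this is the layout condition, and for state atoms it is condition 2 of Definition 4. A cycle would have to contain an equation edge, so the graph is acyclic. Lemma 2 applies. ∎

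### 5.2 Completeness

In each hypothesis of $S'(\Pi)$, replace every Eigen-variable by a Skolem term whose arguments are the existential variables that precede it. Add a constant to the signature. Let $H$ be the set of all closed instances of the resulting matrices.

**Lemma 6.** If $S'(\Pi)$ is derivable in LJ, then $g$ follows from $H$ in propositional intuitionistic logic.

*Proof.* Consider the Kripke model whose constant domain is the set of closed terms. Its worlds are the sets $K\supseteq H$ of closed quantifier-free implicational formulas, ordered by inclusion. A world forces an atom if it derives it propositionally. By the usual induction, the same equivalence holds for all closed quantifier-free implicational formulas. Every world therefore forces all of $H$. The Skolem terms supply witnesses, so every world forces the hypotheses of $S'(\Pi)$. Hence the world $H$ forces $g$. ∎

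**Lemma 7 (Completeness).** If $S'(\Pi)$ is derivable in LJ, then $\Pi$ has a run.

*Proof.* We first turn each closed instance of a template's matrix into a placed template. Let constants have depth $1$, let $\max\emptyset=0$, and put

$$\tau(t)=1+\max\{\text{depth of the value of }x[s]\ :\ s\le t\}.$$

The map $\tau$ is weakly increasing. The value of each $u[t]$ has depth exactly $\tau(t)$, and the value of each $x[t]$ has smaller depth. Consequently, for any two instances with placements $\tau,\tau'$:

$$\text{if }u[t]\text{ in the first and }x[t']\text{ in the second have the same value, then }\tau(t)<\tau'(t'). \tag{4}$$

By Lemma 6, there is a natural deduction of $g$ from $H$, which we take in long normal form. In such a deduction, an implication is proved by assuming its premise. An atom is proved by applying an assumption whose *target*, that is, its last atom, is that atom.

*The layout.* The only assumptions with target $g$ are instances of masters. So the deduction starts with one, say $T_0$. It assumes the rules of $T_0$ and continues with the goal $\mathsf{next}(u[r])$.

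A goal $\mathsf{next}(v)$ can be proved in two ways. One is by an instance of a cell in which $x[l]$ has the value $v$; this adds the rules of the cell and leads to another goal of the same kind. The other is by the closing formula. The deduction is finite, so we obtain $T_0,\dots,T_n$ followed by the closing formula. By (4), these form a layout.

*The run.* Call the monadic form of a closed state atom a *fact*. The goal is now $h$. The assumptions are $H$, the rules of the layout, $\mathsf{out}\to h$, and the fact $\mathsf{in}$. A goal $h$ is proved either from $\mathsf{out}\to h$ or from a rule $E\to(F\to h)\to h$. The first case requires a proof of the fact $\mathsf{out}$. The second requires a proof of the fact $E$, and continues with the goal $h$ and the additional fact $F$. Along this branch, no assumption has a target $m_j(v)$.

We claim that a fact proved from such assumptions is itself one of them. To prove the fact for $q(v_1,\dots,v_k)$, the deduction assumes $m_1(v_1),\dots,m_k(v_k)$ and proves $e_q$. It must apply an assumed fact, say the one for $q(v'_1,\dots,v'_k)$, and then prove each $m_j(v'_j)$. The only assumption whose target has the letter $m_j$ is $m_j(v_j)$. So $v'_j=v_j$ for all $j$, as claimed.

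Thus $\mathsf{out}$ is eventually assumed. Moreover, every assumed fact is either the initial $\mathsf{in}$ or the right side of a rule whose left side was assumed earlier. Tracing back from $\mathsf{out}$ gives rules $\rho_1,\dots,\rho_m$ that lead from $\mathsf{in}$ to $\mathsf{out}$, with each right side equal to the next left side.

Let $[s',t']$ be an interval on such a right side, and let $[s,t]$ be the corresponding interval on the next left side. Then $u[s]$ and $x[s']$ have the same value, and so do $u[t']$ and $x[t]$. By (4), the placed interval $[s',t']$ lies in the interior of the placed interval $[s,t]$. So the rules form a run. ∎

### 5.3 Undecidability

**Theorem 1.** Let $U\subseteq\mathbb N$ be recursively enumerable. From $N$ one can compute prenex oriented sequents $S_N$ and $S'_N$, whose only connective is $\multimap$, with the following properties.

1. If $N\in U$, both sequents are derivable in ILL.
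2. If $N\notin U$, neither is derivable in LJ.
3. All the $S_N$ have the same skeleton.
4. $S'_N$ uses nine unary letters and otherwise only propositional letters. Each of its hypotheses has at most 26 quantifiers.

*Proof.* Take the data of Fact 1, and put

$$S_N=S(\Pi(y,N)),\qquad S'_N=S'(\Pi(ya^N,0)).$$

Both programs encode the same equation (3). Claim 1 follows from Lemmas 4 and 5, and claim 2 from Lemmas 7 and 3. In both cases we also use that derivability of $S(\Pi)$ implies that of $S'(\Pi)$.

In $S_N$, only the arity of $\mathsf{count}$ and the prefixes depend on $N$, which gives claim 3. In $\Pi(ya^N,0)$ all dimensions are at most $4$, so the unary letters are $\mathsf{next},m_1,\dots,m_8$. The longest prefix belongs to a $\bullet$-cell and has $8+16+2$ variables. ∎

**Corollary 1.** Derivability of oriented sequents is undecidable in every logic that contains ILL and is contained in LJ. This remains true for monadic, not necessarily prenex, sequents built from $\forall$ and implication alone.

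*Proof.* For the first claim, take $U$ undecidable. For the second, replace each $\exists u.F$ in $S'_N$ by $(\forall u.(F\multimap g))\multimap g$. The sequent stays oriented. The derivation in Lemma 2 opens all quantifiers while the goal is $g$, so it can simulate $\exists L$ by $\multimap L$, $\forall R$ and $\multimap R$. This preserves claim 1. In LJ, each old hypothesis implies the new one, which preserves claim 2. ∎

To state the consequence for proof search, let a *candidate search* be an algorithm that, given a sequent, proposes candidates one at a time. Each proposal, or the decision to stop, must come after finitely many steps. If the sequent is derivable in ILL, some proposal must lift. The algorithm may inspect the whole sequent and learn from earlier failures.

**Corollary 2 (Back-tracking).** Let $U$ be recursively enumerable and undecidable. For every candidate search and every computable $f:\mathbb N\to\mathbb N$, there is an $N$ such that $S_N$ is derivable, but the search begins by proposing $f(N)$ candidates that do not lift. Each of them fails only by the occurs check.

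*Proof.* Otherwise we could decide $U$ by testing the first $f(N)$ proposals, or all of them if there are fewer. The reason for failure is given by Lemmas 1 and 2. ∎

The set of candidates here is the same for every $N$. The input affects only which of them admit an order of the quantifiers.

## 6 Sequents without Skolem Functions

Theorem 1 uses only the obstacle in example (1). We now isolate the obstacle in example (2), for which [1] introduces its special variables. The same construction shows that, in the linear case, one quantifier alternation suffices for prenex sequents.

**Theorem 2.** Derivability in ILL is undecidable for each of the following classes of oriented sequents.

1. Sequents with one unary letter, and otherwise propositional letters, in which no Eigen-variable is bound in the scope of an existential variable.
2. Prenex sequents with two unary letters, and otherwise propositional letters, whose prefixes have the form $\forall^i\exists^j$ with $i,j\le2$.

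*Proof.* A queue machine has finitely many states. Each transition either writes a letter at the back of the queue or reads a specified letter from its front. These machines simulate Turing machines, so it is undecidable whether state $q_0$ with an empty queue leads to state $q_f$ with an empty queue.

*Class 1.* For each write transition $q\to q'$ and each read transition $s\to s'$ with the same letter, put into $\Gamma$ the formula

$$q\multimap\exists u.\forall x.\big(q'\otimes(s\otimes A(x)\multimap s'\otimes A(u))\big).$$

Consider the sequent $\Gamma;\ q_0,\ \exists u.A(u)\vdash q_f\otimes\exists x.A(x)$.

Make all atoms positive, insert only the necessary shifts, and take the Eigen-variables of a derivation to be globally fresh. Focusing on an implication removes the atoms of its premise from $\Delta$ and adds the components of its conclusion. An LJF derivation is therefore a sequence of such steps and of openings of $\forall x$. It ends when $\Delta$ consists of exactly $q_f$ and one $A$-atom.

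Call the use of a formula from $\Gamma$ a *write*, and the use of its inner implication a *read*. After a write, $\Delta$ contains no state letter, so the next step must open that copy's $\forall x$. Number the copies $1,\dots,n$ in the order of writing. Let $u_i$ be the Eigen-variable of copy $i$, and let $u_0$ be the initial one. The witness for $x$ in copy $i$ cannot be any $u_j$ with $j>i$.

After the initial inversion, there is always exactly one $A$-atom in $\Delta$. Suppose it is $A(u_j)$ and copy $i$ is read next. Then $j\le i$. Also $j\ne i$, because $A(u_i)$ is produced only by that read. Afterwards the atom is $A(u_i)$. Hence copies are read in increasing order. By linearity all of them are read, so the order is $1,\dots,n$. The writes and reads thus form a computation of the machine.

Conversely, given a computation, pair its $i$-th write with its $i$-th read, and use the witness $u_{i-1}$ in copy $i$.

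*Class 2.* For the same pairs of transitions, use

$$\forall x.\forall x'.\exists u.\exists u'.\big(q\otimes A'(x')\multimap q'\otimes A'(u')\otimes(s\otimes A(x)\multimap s'\otimes A(u))\big).$$

The goal is a negative atom $g$. The linear hypotheses are $q_0$, $\exists u.A(u)$, $\exists u'.A'(u')$ and $\forall x.\forall x'.(q_f\otimes A(x)\otimes A'(x')\multimap g)$. Focusing on the last of these ends the derivation.

Now call the use of the outer implication of a copy a write, and number the copies in the order in which their prefixes are opened. The witnesses of copy $i$ cannot be Eigen-variables of copies $j\ge i$. The argument above, applied to $A'$ and to $A$, shows that both the writes and the reads occur in the order $1,\dots,n$. Conversely, given a computation, open all copies first, using the witnesses $u_{i-1},u'_{i-1}$ in copy $i$. ∎

In class 1 all Skolem terms are constants, so by Lemma 1 ordinary unification accepts *every* candidate. Lifting is decidable, and the proof of Corollary 2 applies again. On this class, no computable function of the size of a derivable sequent bounds the number of failed proposals.

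The next proposition shows that several features of the two theorems are necessary.

**Proposition 1.**

1. A prenex oriented sequent with prefixes in $\exists^*\forall^*$ is derivable in ILL if and only if its skeleton is.
2. Classical validity of read-once sequents is in coNP.
3. Derivability in ILL is decidable when $\Gamma$ is empty. It is also decidable for read-once sequents with a fixed skeleton and bounded arities.

*Proof.* For claim 1, the graph of a candidate has no path from an existential variable to an Eigen-variable. It is therefore acyclic, and Lemma 2 applies.

For claim 2, the classical shift laws move each quantifier, innermost first, down to the single atom that contains its variable. The result is a Boolean combination of closed quantified atoms. Guess a falsifying truth assignment to these, and skolemise the corresponding quantified literals. This gives a set of unit clauses. The set is satisfiable exactly when no two complementary literals unify, which can be checked in polynomial time.

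For claim 3, without $\Gamma$ the cut-free search space is finite, up to renaming of variables. With a fixed skeleton and bounded arities, there are only finitely many read-once sequents up to renaming. ∎

In particular, one family of sequents cannot have both properties 3 and 4 of Theorem 1 when $U$ is undecidable.

## 7 Conclusion

We have shown that quantifier order can carry an arbitrary computation when hypotheses are reusable and every variable occurs only once. In linear logic this holds separately for cycles among quantifiers and for conflicts between quantifiers and connectives. For cycles it holds throughout the range from ILL to LJ. We do not know whether the two classes of Theorem 2 are decidable in LJ.

*Related work:* The closest work is [1], together with its predecessors [9, 15]. Hughes [4] gives a quadratic-time test for lifting a single axiom linking in first-order multiplicative linear logic. Our bounds concern the search for a linking that passes such a test.

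Monadic intuitionistic logic was shown undecidable by Maslov, Mints and Orevkov [10], following Kripke's result for modal logic [6]. Kontchakov, Kurucz and Zakharyaschev [5] proved undecidability with two variables, and Rybakov and Shkatov [13] with two variables and one unary letter. Schubert, Urzyczyn and Zdanowski [14] obtained it at level $\Delta_2$ of the Mints hierarchy. These fragments are incomparable with ours: they restrict other parameters more tightly, but their encodings rely on variables that occur several times. From [14] we take the accumulation of facts under a constant goal and the analysis of long normal proofs, as well as the monadic translation.

Undecidability through fresh names is known for multiset rewriting [2] and for Petri nets [11]. There, too, names are matched and passed on by repeated variables. Solving correspondence problems with two heads is a classical idea [12]. What is new here is the use of disjoint intervals of the quantifier order in place of names, and the scale that moves the input into the prefixes.

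*Applications:* For a prover based on skolemisation, the results mark what preprocessing can achieve. The choice of an order can be replaced by a test on each candidate. But no computable translation, whether or not it preserves the skeleton, reduces all oriented sequents to a decidable propositional problem. Nor can a complete prover rely on a computable cut-off for failed admissibility tests, even when the propositional search space is fixed in advance.
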